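# Direct and Indirect Analogy under Weak Partial Exchangeability

Claude

*Autonomous unpublished manuscript*

Huttegger weakened de Finetti's partial exchangeability to make room for direct analogy between types of observation. He asked whether direct analogy can be combined with the indirect kind, which fades as evidence accumulates. This paper studies that question for regular rules that depend on the data only through counts, with at least three outcomes and no bound on the number of trials. No sufficientness postulate is assumed. I show that any such weakly partially exchangeable rule which satisfies Reichenbach's axiom is partially exchangeable, and hence a de Finetti mixture. I then require Reichenbach's axiom only when the types agree. Subject to two non-degeneracy conditions, every rule then splits into a partially exchangeable core, which ignores all other types, and types that obey Huttegger's linear formula exactly. This also yields a chance set-up for each of these rules.

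Observations of one type can bear on predictions about another in two ways. In de Finetti's (1938) theory of partial exchangeability, each type has unknown chances, and analogy is a correlation between them in the prior. With a sufficiently open-minded prior its effect wears off, and predictions approach observed frequencies, as Reichenbach's axiom demands. Huttegger (2019) calls such analogy *indirect*. In his own system analogy is *direct*: an observation of one type always counts as a fixed fraction of an observation of another. He derives this system from weak partial exchangeability and a version of Johnson's (1932) sufficientness postulate. It violates Reichenbach's axiom, as does the system of Niiniluoto (1981), which Spohn (1981) criticized on that ground.

Huttegger leaves open whether the two kinds of analogy can be brought together, for instance by letting a direct influence die away. He expects this to require a more complicated symmetry, and checks one example (2019, §3.2). He also asks which chance set-ups go with his symmetry. Both questions lead beyond the sufficientness postulate, which by his Corollary 2 excludes non-trivial indirect analogy from the start.

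Without that postulate, one might expect a large family of compromises between the two systems. I show that under the assumptions below there are almost none. In §1 I fix the framework. The results are stated in §2, and §3 examines their limits. The main proofs are in the appendix.

## 1. Two symmetries

### 1.1 Partial exchangeability

There are finitely many outcomes $1,\dots,s$ and types $1,\dots,t$. A *table* $n$ records the number $n_{ij}$ of times that outcome $i$ has occurred in type $j$. Its columns correspond to types and have totals $N_j$. I write $n+e_{ij}$ for the table with one more observation in cell $(i,j)$.

A *rule* assigns to every table positive numbers $f_{ij}(n)$ with $\sum_i f_{ij}(n)=1$. Here $f_{ij}(n)$ is the probability that the next outcome is $i$, given that it is of type $j$. The probability of a sequence of outcomes, given their types, is the product of these predictions.

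This definition includes regularity and the irrelevance of future types, which correspond to Huttegger's postulates (8) and (9). It also says that predictions do not depend on the order in which the evidence arrived. That is true in de Finetti's system and in Huttegger's. It is much weaker than sufficientness, since $f_{ij}$ may depend on the whole table.

For two cells $x,y$, put

$$C(x,y;n)=\frac{f_x(n)\,f_y(n+e_x)}{f_y(n)\,f_x(n+e_y)}.\tag{1}$$

There is an *order effect* if this ratio differs from 1. A rule without order effects is *partially exchangeable*: the probability of a sequence of outcomes, given the types, depends only on its table. By de Finetti's theorem (de Finetti 1938; Diaconis and Freedman 1980), there is then a prior $\pi$ over chances with

$$f_{ij}(n)=\frac{\int\theta_{ij}\prod_{l,m}\theta_{lm}^{\,n_{lm}}\,d\pi}{\int\prod_{l,m}\theta_{lm}^{\,n_{lm}}\,d\pi}.\tag{2}$$

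### 1.2 Weak partial exchangeability

A rule is *weakly partially exchangeable* if, for all tables, all types $j,m$, all outcomes $i,h$, and all $l\notin\{i,h\}$,

$$\begin{aligned}&f_{ij}(n)\,f_{lm}(n+e_{ij})\,f_{hj}(n+e_{ij}+e_{lm})\\&\qquad=f_{hj}(n)\,f_{lm}(n+e_{hj})\,f_{ij}(n+e_{hj}+e_{lm}),\end{aligned}\tag{3a}$$

$$f_{ij}(n)\,f_{hj}(n+e_{ij})=f_{hj}(n)\,f_{ij}(n+e_{hj}).\tag{3b}$$

These are Huttegger's conditions (7a) and (7b). Adding his sufficientness postulate, and setting aside types whose trials are independent, he obtains for $s\ge3$

$$f_{ij}(n)=\frac{n_{ij}+\sum_{m\ne j}\beta_{jm}n_{im}+\kappa_{ij}}{N_j+\sum_{m\ne j}\beta_{jm}N_m+\sum_l\kappa_{lj}},\qquad \kappa_{ij}>0,\quad\beta_{jm}\ge0.\tag{4}$$

I call a type *linear* if its predictions have this form.

For a single type, (3b) already implies exchangeability (see Fortini, Ladelli and Regazzini 2000). For several types, the closest precedent for Theorem 1 below is due to Fortini, Petrone and Sporysheva (2018). They show that partially conditionally identically distributed sequences are partially exchangeable if the order of the evidence is irrelevant to prediction. Their hypothesis makes predictions martingales. Weak partial exchangeability does not, and (4) shows that irrelevance of order is not enough here.

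## 2. A classification

### 2.1 The postulates

I use Reichenbach's axiom as a condition on every infinite data sequence, as in Huttegger (2016, §4).

*Reichenbach's axiom.* If a type occurs infinitely often and its relative frequencies converge, then the predictions for that type converge to the same limit.

A friend of direct analogy rejects this when the types point in different directions. The following part of the axiom is acceptable to both sides.

*Agreement.* If all types that occur infinitely often have the same limiting relative frequencies, then the predictions for each of these types converge to that limit.

Two further postulates exclude degenerate cases. To state them, fix distinct types $j,m$ and fix all columns but theirs. The resulting set of tables is a *slice*. On a slice I write $u,v$ for columns $j,m$, and $U,V$ for their totals. The vectors of predictions for the two types are $p(u,v)$ and $q(u,v)$.

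A pair $(\theta,\eta)$ of probability vectors is a *long-run value* if there are strictly positive vectors $x,y$ such that $(p,q)\to(\theta,\eta)$ whenever $T\to\infty$ and $(u,v)/T\to(x,y)$. The slice is *free* if its set of long-run values has non-empty interior in the product of the two simplices. On a free slice, no equation ties the two types together in the long run.

*Separation.* Every slice on which there is an order effect between its two types is free.

*Eventual occurrence.* Starting from any table, every outcome occurs with probability one in an infinite run of any single type.

### 2.2 The main results

**Theorem 1.** Let $s\ge3$. A weakly partially exchangeable rule that satisfies Reichenbach's axiom is partially exchangeable, and therefore has the form (2).

Thus a direct influence cannot be made to fade, at any rate of decay. A single order effect at a single table, however small, commits the rule to a failure of Reichenbach's axiom.

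**Theorem 2.** Let $s\ge3$. Suppose that a weakly partially exchangeable rule satisfies agreement, separation and eventual occurrence. Then there is a set of types, the *core*, which may be empty or exhaustive, such that:

(a) predictions for core types depend only on the core columns, and are given by (2) for a prior over the chances of the core types;

(b) every other type is linear.

Conversely, every rule of this form is weakly partially exchangeable. It satisfies the three postulates if the core prior has a density bounded above and away from zero, and $\beta_{jm}\beta_{mj}\ne1$ for all distinct $j,m$ outside the core.

The proof studies very long runs of one type. These attach two exponents to each slice, which measure how far it departs from partial exchangeability in the limit. On a free slice, a non-zero exponent leads to linearity. The difficult case is that both exponents vanish, which is where a fading direct analogy would be found. In that case the departure satisfies a system of identities whose non-zero solutions cannot decay too quickly. I construct a solution that does decay too quickly and so must vanish. This determines the order effects exactly, and their form is incompatible with separation.

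### 2.3 Some consequences

Say that type $m$ *influences* type $j$ if the predictions for $j$ depend on column $m$.

**Corollary 1.** Under the assumptions of Theorem 2, suppose that a chain of influences leads from every type to every other. Then either the whole rule has the form (2) or the whole rule has the form (4).

*Proof.* No chain of influences enters the core from outside. ■

The classification also supplies a chance set-up.

**Corollary 2.** Under the assumptions of Theorem 2, the rule gives the Bayesian predictions for the following process. Draw the core chances from their prior, and keep them fixed. Independently, draw a chance vector $\theta_j$ for each other type from the Dirichlet distribution with parameters $\kappa_{ij}$. Each trial is governed by the current chances of its type. After outcome $l$ on a trial of type $m$, each non-core type $j\ne m$ with $\beta_{jm}>0$ has its chances replaced by

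$$(1-\xi)\theta_j+\xi e_l.$$

Here $\xi$ is a fresh beta variable with parameters $\beta_{jm}$ and $D_j$, and $D_j$ is the denominator of (4) before the trial.

*Proof.* We show by induction that, given the data, the core chances and the other chance vectors are independent, with the former following the posterior in (2) and the latter Dirichlet with the numerators of (4) as parameters. Conditioning on an outcome $l$ updates the core posterior or adds 1 to the $l$th parameter of the sampled type. The displayed replacement adds $\beta_{jm}$ to the $l$th parameter of type $j$, by the representation of Dirichlet vectors as normalized gamma variables (see Sethuraman 1994). ■

Direct analogy can therefore be read as a belief that observations move the chances, in the manner of the learning models of Bush and Mosteller (1955).

## 3. The limits of the classification

### 3.1 Two outcomes

If $s=2$, condition (3a) is empty and Theorem 1 fails. Let type 2 follow Laplace's rule, and put $f_{11}(n)=(n_{11}+1+\chi)/(N_1+3)$, where $\chi\in\{0,1\}$ is the parity of $n_{12}$. This rule satisfies (3b) and Reichenbach's axiom, and it has order effects.

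### 3.2 Types that are tied together

Separation cannot be dropped from Theorem 2. For two types, put $x_i=1+n_{i1}+2n_{i2}$, $X=\sum_i x_i$ and $L=\sum_i i\,x_i$, and let

$$f_{ij}(n)=\frac{x_i\,(L+i\cdot j)}{(X+j)\,L},\qquad j=1,2.$$

Substitution verifies (3a) and (3b). Agreement holds, and so does eventual occurrence, because each run is governed by a finite mixture of Dirichlet distributions. For $i\ne l$, the order effect between cells $(i,1)$ and $(l,2)$ is $(X+2)/(X+1)$. Yet neither type is linear. Separation fails because the predictions for the two types merge on all data.

## 4. Concluding remarks

For rules based on counts, Theorem 1 confirms Huttegger's expectation that fading direct analogy requires a different symmetry. Theorem 2 shows that, under its postulates, the two kinds of analogy can be combined in only one way: linear types may learn from a de Finetti core, which learns nothing from them.

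I have not classified the rules that violate separation. Nor do the theorems cover finite horizons, or predictions that depend on the order of the evidence. The last restriction matters for the hierarchical models that Huttegger proposes. With three or more outcomes, a regular model that satisfies his symmetry and Reichenbach's axiom without being partially exchangeable must let the order of the evidence affect its predictions.

## Appendix: Proof of Theorems 1 and 2

Assume throughout that $s\ge3$ and that the rule satisfies (3a), (3b) and agreement, which follows from Reichenbach's axiom. Let $\Delta$ be the simplex of probability vectors and $\Delta^\circ$ its interior. Write $\theta^x=\prod_i\theta_i^{x_i}$ and $|x|=\sum_i x_i$. For a number $k$, expressions such as $x\ge k$ and $x-k$ are understood entrywise.

I use three standard facts.

*Fact 1.* If $\sum_iF_i(z_i)$ depends only on $|z|$ for integer vectors $z\ge k$, then the $F_i$ are affine with a common slope. This follows by comparing increments.

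*Fact 2.* Let $\theta^*\in\Delta^\circ$ lie in the support of a finite measure $\mu$. If $|x|\to\infty$ and $x/|x|\to\theta^*$, the normalized measures $\theta^x\mu$ concentrate at $\theta^*$. The same holds for $\theta^x\eta^z\Pi$ on $\Delta\times\Delta$ when $|x|/|z|$ has a finite positive limit. This follows from Gibbs' inequality.

*Fact 3.* A bounded analytic function on a right half-plane is zero if it vanishes on a set of positive integers whose reciprocals have infinite sum (Rudin 1987, ch. 15). This applies, one variable at a time, to sums of products of integrals $\int\theta^x\,d\mu$.

Fix a slice. By (3b), $p(\cdot,v)$ is the predictive rule of an exchangeable sequence. Thus $p_i(u,v)$ and $p_i(u,v)p_i(u+e_i,v)$ are the first two posterior moments of $\theta_i$. Agreement gives:

$$p(u,v)\to\theta\ \text{ if } U\to\infty,\ u/U\to\theta,\text{ and either $v$ is fixed or } V\to\infty,\ v/V\to\theta.\tag{5}$$

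Indeed, every subsequence of such tables has a non-decreasing subsequence. A data sequence that stays within bounded distance of the segments joining its terms has the required limiting frequencies.

In situation (5), the second moments converge as well, so the posterior concentrates at $\theta$. In particular, the mixing measure of $p(\cdot,v)$ has full support. The same statements hold for $q$.

**Lemma 1.** There are positive functions $\gamma_0,\dots,\gamma_s$ such that

$$C_{il}:=\frac{p_i(u,v)\,q_l(u+e_i,v)}{q_l(u,v)\,p_i(u,v+e_l)}=\begin{cases}1/\gamma_0(U,V)&i\ne l,\\ \gamma_l(u_l,v_l)/\gamma_0(U,V)&i=l.\end{cases}\tag{6}$$

They satisfy

$$\sum_{l=1}^s\big(\gamma_l(u_l,v_l)-1\big)\,q_l(u,v)\,p_l(u,v+e_l)=\gamma_0(U,V)-1.\tag{7}$$

Each $\gamma_l(a,b)$ tends to 1 as $a,b\to\infty$. If all of them equal 1 for all large $a,b$, the slice has no order effect.

*Proof.* Given (3b), condition (3a) says that $C_{il}=C_{hl}$ for $i,h\ne l$. With the types interchanged, it says that $C_{il}=C_{ih}$ for $l,h\ne i$. Since $s\ge3$, all off-diagonal entries have a common value $c$.

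Cancellation in (1) gives, for any three cells,

$$\frac{C(x,y;n+e_z)}{C(x,y;n)}=\frac{C(y,z;n)}{C(y,z;n+e_x)}\cdot\frac{C(z,x;n)}{C(z,x;n+e_y)}.\tag{8}$$

For $x=(i,j)$, $y=(l,m)$ and $z=(h,j)$, this reads

$$\frac{C_{il}(u+e_h,v)}{C_{il}(u,v)}=\frac{C_{hl}(u+e_i,v)}{C_{hl}(u,v)}.$$

Taking $l\notin\{i,h\}$ shows that $c$ depends on $u$ only through $U$. Taking $i=l\ne h$ shows that $C_{ll}/c$ depends on $u$ only through $u_l$. The same holds for $v$, which proves (6). Equation (7) follows because the probabilities of the two-trial sequences sum to 1 in either order.

Applying (5) to tables whose rows are as nearly equal as possible gives $\gamma_l\to1$. For the last assertion, take row $l$ arbitrary and the other rows large in (7). This gives $\gamma_l\equiv1$ for $l\ge1$, and then $\gamma_0\equiv1$. ■

Call a table *simple* if $p_i(u,v+e_l)/p_i(u,v)$ has the same value for all pairs $i\ne l$. By (6), this is equivalent to the corresponding condition on $q$. The next lemma adapts Johnson's argument (see Zabell 1982).

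**Lemma 2.** Suppose that all tables with $u\ge k$, $v\ge k'$ are simple. On that region, either $p$ does not depend on $v$, or

$$p_i(u,v)=\frac{\kappa_i+u_i+\beta v_i}{\kappa_0+U+\beta V},\qquad\beta>0,\quad\kappa_0=\sum_{i\ge1}\kappa_i,\tag{9}$$

with positive numerators. The corresponding statement holds for $q$.

*Proof.* Fix $u$, put $z=v-k'$, and let $\lambda(z)$ be the common ratio. Adding $e_l$ and $e_h$ in either order, and considering a third outcome, gives $\lambda(z+e_l)=\lambda(z+e_h)$. Hence $p_i=F_i(z_i)/F_0(|z|)$. By Fact 1,

$$p_i=\frac{a_i+\sigma z_i}{1+\sigma|z|},$$

where $a_i>0$ and $\sigma\ge0$ depend on $u$. Let a superscript $i$ denote evaluation at $u+e_i$. For $i\ne h$, (3b) becomes

$$(a_i+\sigma z_i)(a_h^i+\sigma^iz_h)(1+\sigma^h|z|)=(a_h+\sigma z_h)(a_i^h+\sigma^hz_i)(1+\sigma^i|z|).$$

Since $s\ge3$, this is a polynomial identity in the independent variables $z_i,z_h,|z|$. Therefore $\sigma^i=\sigma^h$ and $\sigma/a_i=\sigma^h/a_i^h$.

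So $\sigma$ depends only on $U$, and vanishes everywhere or nowhere. In the first case $p$ does not depend on $v$. In the second, $a_i/\sigma$ depends only on $u_i$, and these quantities sum to $1/\sigma$. By Fact 1 they are affine with a common slope. The slope is non-negative because they are positive, and non-zero by (5). Dividing by it gives (9). ■

For $0\le l\le s$, put $G_l(a,b)=\prod_{0\le a'<a}\gamma_l(a',b)$.

**Lemma 3.** There are a real number $\alpha$, an integer $k\ge s$ (which may be taken as large as we like), positive numbers $B_l(b)$ for $b\ge k$ and $0\le l\le s$, and a finite measure $\Pi$ on $\Delta^\circ\times\Delta$ with the following properties. For $u\ge1$ and $z=v-k\ge0$, let $E_{u,v}$ denote expectation under the normalized measure $\theta^{u+\alpha z}\eta^z\,\Pi$.

(i) $p_i(u,v)=E_{u,v}[\theta_i]$.

(ii) $E_{u,v}[\theta_l^\alpha\eta_l]=q_l(u,v)\,w_l(u_l,v_l)/w_0(U,V)$, where $w_l(a,b)=B_l(b)/G_l(a,b)$.

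(iii) The support of $\Pi$ contains $(\theta,\theta)$ for every $\theta\in\Delta^\circ$.

(iv) Suppose that, for each fixed $v\ge k$, we have $q(u,v)\to\theta$ whenever $U\to\infty$ and $u/U\to\theta\in\Delta^\circ$. Then $\Pi$ is *diagonal*, meaning that $\eta=\theta$ almost everywhere.

(v) If $G_0(U,s)/U^\sigma$ has a finite positive limit, then $\alpha=-\sigma$.

*Proof.* Starting from $u=v=0$, let $S(u,v)$ be the probability of a given run of type $m$ with counts $v$, followed by a given run of type $j$ with counts $u$. Then $S(u,v)=\int\theta^u\,d\mu_v$, where $\mu_v$ is a finite measure with full support. Moreover,

$$q_l(u,v)=\frac{G_l(u_l,v_l)\,S(u,v+e_l)}{G_0(U,V)\,S(u,v)}.\tag{10}$$

This holds at $u=0$, and by (6) both sides change by the same factor when $u$ increases.

*Step 1: growth.* Fix $v$. Under the exchangeable law obtained by normalizing $\mu_v$, the ratios $S(u,v+e_l)/S(u,v)$ are non-negative martingales, so they are almost surely bounded. By (10) there is therefore an infinite run, with limiting frequencies as close to uniform as we like, along which

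$$G_0(U,V)\le\text{const}\cdot\max_lG_l(u_l,v_l).$$

Under $\mu_{v+e_l}$ the reciprocal ratio is almost surely bounded. So for each $x\in(0,1)$ there is a run, with the limiting frequency of $l$ as close to $x$ as we like, along which

$$G_l(u_l,v_l)\le\text{const}\cdot G_0(U,V).$$

Every non-negative integer occurs as $u_l$ on this run.

Combine the inequalities, first with $x=0.9$ and then with $x=1/(3s)$. For every large $U$ we get $G_0(U,V)\le\text{const}\cdot G_0(U',V)$ for some $U'\le U/2$, and also for some $U'\in[2U,4U]$. The first bound shows that $G_0(\cdot,V)$, and hence each $G_l(\cdot,v_l)$, grows at most polynomially. The second shows that $G_0(U,V)$ exceeds a fixed negative power of $U$ infinitely often. Thus

$$-\alpha:=\limsup_{c\to\infty}\frac{\log\sum_{c\le U<2c}G_0(U,s)/U}{\log c}$$

is finite. This definition gives (v).

*Step 2: averaging.* The functions $G_l$ might oscillate, so we average with slowly varying weights, a device familiar from Patterson (1976). For positive integers $T$ and $a$, put

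$$W_T(a)=a^{\alpha-1}\min(a/c_T,\;c_T/a)^{1/T},\qquad Z_T=\sum_{a\ge1}W_T(a)G_0(a,s).$$

Summation over dyadic blocks shows that $Z_T<\infty$. By the definition of $\alpha$, there are arbitrarily large $c_T$ with $Z_T\ge2^{-|\alpha|-1}c_T^{-1/(2T)}$. Since $W_T(1)=c_T^{-1/T}$, we can arrange that $W_T(1)/Z_T\to0$.

Write $\langle F\rangle_T=Z_T^{-1}\sum_aW_T(a)F(a)$. Because $W_T(a)\le a^\alpha W_T(1)$, this average tends to zero if $F$ decreases exponentially. Pass to a subsequence along which all the limits

$$B_l(b)=\lim_T\langle G_l(\cdot,b)\rangle_T\in[0,\infty]$$

exist. Then $B_0(s)=1$.

We need the effect of binomial thinning on the weights. Uniformly for $x$ in compact subsets of $(0,1)$,

$$\sum_{U\ge1}W_T(U)\binom Ua x^a(1-x)^{U-a}=x^{-\alpha}W_T(a)(1+o(1))\qquad(a,T\to\infty).\tag{11}$$

Indeed, the left side is $x^{-1}E[W_T(H)]$, where $H+1$ is the time of the $(a+1)$th success in trials with chance $x$. The ratio $W_T(H)/W_T(a)$ lies between the two numbers $(H/a)^{\alpha-1\pm1/T}$. The variable $H/a\ge1$ tends to $1/x$ in probability and has bounded moments of every order. For each fixed $a\ge0$, the left side of (11) is $O(W_T(1))$.

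Let $\varphi\ge0$ be continuous and not identically zero, with compact support in $\Delta^\circ$. Let $E_\theta$ refer to multinomial counts $u$ from $U$ trials. By (10),

$$G_0(U,V)\int E_\theta[\varphi(u/U)\,q_l(u,v)]\,d\mu_v=\int E_\theta[\varphi(u/U)\,G_l(u_l,v_l)]\,d\mu_{v+e_l}.\tag{12}$$

Average this over $U$. The probability that $u/U$ differs from $\theta$ by more than $\varepsilon$ is exponentially small, uniformly in $\theta$. By Step 1, we can therefore bound $\varphi(u/U)$ on the right by the maximum and minimum of $\varphi$ within $\varepsilon$ of $\theta$, with errors whose averages vanish. Apply (11), and then let $\varepsilon\to0$. The average of the right side tends to $B_l(v_l)\int\varphi\,\theta_l^{-\alpha}\,d\mu_{v+e_l}$. Summing over $l$ gives

$$\sum_{l=1}^sB_l(v_l)\int\varphi\,\theta_l^{-\alpha}\,d\mu_{v+e_l}=B_0(V)\int\varphi\,d\mu_v.\tag{13}$$

All the integrals are positive. From $B_0(s)=1$ we find that $B_l(b)$ is finite for $b\le s$, then that $B_0(V)$ is finite for $V\le s^2$, and so on. Hence all the coefficients are finite. Also $B_l(b)>0$ for some $l\ge1$ and $b\le s$, so $B_0(V)>0$ for all $V\ge s$.

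For such $V$, (12) gives a further property:

(∗) If $q_l(u,v)$ lies in a closed interval whenever $U$ is large and $u/U$ is in the support of $\varphi$, then the $l$th term of (13), divided by the right side, lies in that interval.

Apply (5) and (∗) with $v=(b,\dots,b)$ and $\varphi$ supported near the uniform vector. It follows that there is a $k$ with $B_l(b)>0$ for all $l$ and all $b\ge k$.

*Step 3: the measure.* For $z=v-k\ge0$, define measures on $\Delta^\circ$ by

$$\nu_z=\frac{\prod_{l\ge1}\prod_{k\le b<v_l}B_l(b)}{\prod_{sk\le b<V}B_0(b)}\;\theta^{-\alpha z}\mu_v.$$

Equation (13) says that $\sum_l\nu_{z+e_l}=\nu_z$. Up to normalization, these measures therefore define the joint law of a vector $\theta$ and a sequence that is exchangeable given $\theta$. Let $\Pi$ be the corresponding joint measure of $\theta$ and the limiting frequencies $\eta$. By de Finetti's theorem, $\nu_z$ is the first marginal of $\eta^z\Pi$.

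For $u\ge1$, the function $\theta^u$ vanishes on the boundary of $\Delta$. Thus (i) holds, and (ii) follows from (10).

By (∗), bounds on $q_l(u,v)$ are also bounds on $\int\varphi\,d\nu_{z+e_l}/\int\varphi\,d\nu_z$. Given $\theta^*\in\Delta^\circ$, take $v$ large with $v/V$ near $\theta^*$, and $\varphi$ supported near $\theta^*$. By (5), the first two moments of $\eta_l$ under the normalized measure $\varphi(\theta)\eta^z\Pi$ are then as close as we like to $\theta_l^*$ and $(\theta_l^*)^2$. This proves (iii).

Under the hypothesis of (iv), (∗) gives $\nu_{z+e_l}=\theta_l\nu_z$. Hence $\int(\eta_l-\theta_l)^2\,d\Pi=0$. ■

Interchanging the two types, which inverts each $\gamma_l$, gives a second exponent $\alpha'$ and a second measure $\Pi'$. We use the same $k$ for both. To treat the case $\alpha=\alpha'=0$, we need a result about a single type.

**Lemma 4.** Let $g$ and $\tilde g$ be the predictive rules of two exchangeable sequences whose mixing measures have full support. Suppose that

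$$\tilde g_i(u)=g_i(u)\,w_i(u_i)/w_0(U)$$

for positive functions $w_0,\dots,w_s$. Then there are constants $c>0$, $\delta_i$ and $\lambda_i$ such that

$$w_i(a)=c\Big(1+\frac{\delta_i}{a+\lambda_i}\Big)\quad(a\ge1,\ 0\le i\le s),\qquad\delta_0=\sum_{i\ge1}\delta_i.$$

We take $\lambda_i=0$ when $\delta_i=0$.

*Proof.* Let $g_i^{(d)}(u)$ be the probability under $g$ that the next $d$ outcomes are all $i$. Call a tuple $\rho=(\rho_0,\dots,\rho_s)$ of real sequences a *relation of order $d$* if

$$\sum_{i\ge1}\rho_i(u_i)\,g_i^{(d)}(u)=\rho_0(U)\quad\text{for all }u.$$

Both $w$ and the constant 1 are relations of order 1. If $\rho,\rho'$ have orders $d,d'$, then

$$[\rho,\rho']_i(a)=\rho_i(a)\rho_i'(a+d)-\rho_i'(a)\rho_i(a+d')$$

defines a relation of order $d+d'$. To see this, apply the two relations in succession, in both orders, and subtract. The terms involving two different outcomes cancel by exchangeability. In particular, the forward difference $D\rho=[1,\rho]$ has order $d+1$.

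*Step 1: rates of decay.* Let $\rho$ be a non-zero relation of order $d$. Put $F_i(a)=a^d\rho_i(a)$. Let $I_n$ be the set of integers in $[2^n,2^{n+2}]$, and let $M_n$ be the maximum of $|F_i|$ on $I_n$, over $i\ge1$.

If $M_n=0$, then $\rho_0$ vanishes on $[s2^n,s2^{n+2}]$. Setting all but one coordinate equal to $2^{n+2}$ then shows that each $\rho_i$, $i\ge1$, vanishes on $[0,2^{n+2}]$. So $M_n>0$ for all large $n$.

By Fact 2, $g_i^{(d)}(u)=(u_i/U)^d(1+o(1))$ uniformly for $u\in I_n^s$. Hence

$$\sum_{i\ge1}F_i(u_i)=F_0(U)+o(M_n).$$

It follows that, within $I_n$, the increment $F_i(a+b)-F_i(a)$ is independent of $i$ and $a$ up to $o(M_n)$. By telescoping, its size is $O(M_nb/2^n)+o(M_n)$. After rescaling the argument by $2^n$ and the values by $M_n$, the functions are thus asymptotically equicontinuous, and each subsequential limit consists of affine functions with a common slope. Therefore

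$$F_i(a)=\sigma_na+\tau_{i,n}+o(M_n)\quad\text{on }I_n.$$

Put $x_n=2^n|\sigma_n|$ and $y_n=\max_i|\tau_{i,n}|$, so that $M_n$ is comparable to $x_n+y_n$. Comparing the approximations on $I_n\cap I_{n+1}$ gives

$$x_{n+1}=2x_n+o(x_n+y_n),\qquad y_{n+1}=y_n+o(x_n+y_n).$$

The ratio $\zeta_n=x_n/(x_n+y_n)$ satisfies $\zeta_{n+1}=2\zeta_n/(1+\zeta_n)+o(1)$, so it tends to 0 or 1. Every non-zero relation is accordingly of one of two kinds:

- *small*, with $M_n=2^{o(n)}$;
- *large*, with $\rho_i(a)=\sigma_na^{1-d}(1+o(1))$ on $I_n$ for $i\ge1$, and $|\sigma_n|=2^{o(n)}$.

A relation that is not large is therefore $O(a^{-d+\varepsilon})$ for every $\varepsilon>0$, in all components. A relation that is $O(a^{-d-\varepsilon})$ for some $\varepsilon>0$ is identically zero.

*Step 2: a relation that must vanish.* Suppose that $Dw$ were large. Then $w_i(a)=c_{i,n}+\sigma_n(\log(a/2^n)+o(1))$ on $I_n$. Fix $U=s2^{n+1}$ in the identity

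$$\sum_ig_i(u)\big(w_i(u_i)-w_0(U)\big)=0.$$

Divide by the largest of $|\sigma_n|$ and the numbers $|c_{i,n}-w_0(U)|$, and take a subsequential limit. We obtain $\sum_i\theta_i(c_i+\sigma\log(2s\theta_i))=0$ near the uniform vector, with coefficients not all zero. But strict convexity forces $\sigma=0$, and then all $c_i=0$.

So $Dw=O(a^{-2+\varepsilon})$, and each $w_i$ converges. Letting $u\to\infty$ in arbitrary interior directions shows that all the limits have the same value $c$. The relation $\rho=w-c$ is then $O(a^{-1+\varepsilon})$.

The relation $D^2\rho$ is not large either, since otherwise $D\rho_i$ would change by $2^{-n+o(n)}$ across $I_n$. Hence $D^2\rho=O(a^{-3+\varepsilon})$. Consequently the following relation of order 3 is $O(a^{-4+2\varepsilon})$:

$$[\rho,D\rho]_i(a)=\rho_i(a)D^2\rho_i(a)-D\rho_i(a)\big(\rho_i(a+2)-\rho_i(a)\big).$$

By Step 1 it vanishes identically. That is,

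$$2\rho_i(a)\rho_i(a+2)=\rho_i(a+1)\big(\rho_i(a)+\rho_i(a+2)\big).\tag{14}$$

*Step 3: solving the recurrence.* By (14), three consecutive values of $\rho_i$ cannot include exactly one zero. So either $\rho_i$ never vanishes, or it vanishes at two or more of every three consecutive integers.

In the first case, (14) says that $1/\rho_i$ is affine. It is non-constant because $\rho_i\to0$.

For the second case, evaluate the hypothesis of the lemma at $u=ae_l$. For $h\ne l$,

$$w_0(a)=w_h(0)\frac{g_h(ae_l)}{\tilde g_h(ae_l)},\qquad w_l(a)=w_0(a)\frac{\tilde g_l(ae_l)}{g_l(ae_l)}.$$

Thus, for $a\ge1$, each $w_i(a)$ is a quotient of functions to which Fact 3 applies. Hence $\rho_i(a)=0$ for all $a\ge1$.

If $c=0$, positivity puts every $\rho_i$ in the first case. Then $\tilde g$ has the same limit in every interior direction, contrary to Fact 2. So $c>0$. Finally, multiplying the relation $\rho$ by $U$ and letting $u\to\infty$ in an interior direction gives $\delta_0=\sum_i\delta_i$. ■

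**Lemma 5.** If $\alpha=\alpha'=0$ and the slice has an order effect, then the slice is not free.

*Proof.* Fix $u\ge1$. As a function of $z=v-k$, the vector $E_{u,v}[\eta]$ is an exchangeable predictive rule. Its mixing measure has full support by Lemma 3(iii). By Lemma 3(ii), Lemma 4 applies to it and $q(u,\cdot)$. For $a,b>sk$ we obtain

$$w_l(a,b)=c\Big(1+\frac{\delta_l(a)}{b+\lambda_l(a)}\Big),\qquad 0\le l\le s,\tag{15}$$

again with $\lambda_l(a)=0$ when $\delta_l(a)=0$. The constant $c$ does not depend on $u$, since it equals $\lim_bw_l(u_l,b)$ for every $l$.

We have $\delta_0(U)=\sum_l\delta_l(u_l)$ for all $u\ge1$. By Fact 1, all the $\delta_l$ are affine with a common slope $\sigma$. Now $1/\gamma_l(a,b)=w_l(a+1,b)/w_l(a,b)$, so

$$1/\gamma_0(s,b)=1+\sigma/b+O(b^{-2}).$$

Lemma 3(v), with the types interchanged, gives $\sigma=-\alpha'=0$. Thus each $\delta_l$ is constant, and

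$$\frac1{\gamma_l(a,b)}-1=\frac{-\delta_l\,D\lambda_l(a)}{(b+\lambda_l(a+1))(b+\lambda_l(a)+\delta_l)}.\tag{16}$$

By symmetry there are also $\delta_l'$ and $\lambda_l'$ with

$$\gamma_l(a,b)-1=\frac{-\delta_l'\,D\lambda_l'(b)}{(a+\lambda_l'(b+1))(a+\lambda_l'(b)+\delta_l')}.\tag{17}$$

Whether $\gamma_l(a,b)=1$ depends only on $a$ by (16), and only on $b$ by (17). On the quadrant $a,b>sk$, therefore, $\gamma_l-1$ vanishes everywhere or nowhere. Call $l$ *active* in the latter case. By Lemma 1 there is an active index.

For active $l$, the function $1/(\gamma_l-1)$ is quadratic in $a$ by (17). It equals $-1-1/(\gamma_l^{-1}-1)$, so it is also quadratic in $b$ by (16). By interpolation it is a polynomial in $(a,b)$. Its coefficient of $a^2$, namely $-1/(\delta_l'D\lambda_l'(b))$, is therefore a non-zero polynomial in $b$, of some degree $d_l$.

It follows that $\lambda_l'(b)/b$ has a limit $\tau_l$. If $d_l>0$, then $\tau_l=0$. If $d_l=0$, then $\lambda_l'$ is affine with non-zero slope $\tau_l$. This slope is positive, since otherwise (17) would stay away from zero along $a=\lceil-\tau_lb\rceil$, contrary to Lemma 1. Hence, when $a,b\to\infty$ and $a/b$ has a finite positive limit,

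$$\gamma_l(a,b)-1\sim\frac{H_l}{b^{d_l}(a+\tau_lb)^2},\qquad H_l\ne0.\tag{18}$$

By symmetry, $\lambda_l(a)/a$ has a non-negative limit for active $l$. For inactive $l$, (16) makes $\lambda_l$ constant. So (15) gives $w_l\to c$ in the same regime. Along any strictly positive direction of tables we therefore have

$$p(u,v)=E_{u,v}[\theta],\qquad q(u,v)=E_{u,v}[\eta]+o(1).\tag{19}$$

Let $(\theta,\eta)\in\Delta^\circ\times\Delta^\circ$ lie in the support of $\Pi$, and let $y>0$. Take $(u,v)/T\to(\theta,y\eta)$. By Fact 2 and (19), the weights $q_l(u,v)p_l(u,v+e_l)$ in (7) tend to $\eta_l\theta_l$. Let $d$ be the smallest active degree, and $J$ the set of indices that attain it. Put $\theta_0=\eta_0=1$ and change the sign of $H_0$. By (18), the leading terms of (7) give

$$\sum_{l\in J}\frac{H_l\,\theta_l\,\eta_l^{1-d}}{(\theta_l+\tau_l\,y\,\eta_l)^2}=0\quad\text{for all }y>0.$$

If $d>0$, we may take $\eta=\theta$ by Lemma 3(iii), and obtain $\sum_{l\in J}H_l\theta_l^{-d}=0$ throughout $\Delta^\circ$. This is impossible, since $1,\theta_1^{-d},\dots,\theta_s^{-d}$ are linearly independent.

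So $d=0$, and every term has a double pole in $y$. The poles must cancel. Hence $\tau_l\eta_l\theta_h=\tau_h\eta_h\theta_l$ for some distinct $l,h\in J$. The support of $\Pi$ is thus contained in the union of the boundary and finitely many hypersurfaces.

Finally, every long-run value belongs to this support. For (19), applied at a table and at its neighbours, shows that the first two moments under $E_{u,v}$ converge to those of the point mass at that value. So the slice is not free. ■

**Lemma 6.** Suppose that the slice is free and has an order effect. On the region $u,v\ge k$, each of $p,q$ either ignores the other column or has the form (9), with the columns interchanged in the case of $q$. At least one has the form (9). Under eventual occurrence, the same holds on the whole slice.

*Proof.* We first show that $\Pi$ or $\Pi'$ is diagonal. By Lemma 5 and symmetry, we may assume $\alpha\ne0$.

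Suppose $\alpha>0$. Fix $u\ge k$ and let $V\to\infty$ with $v/V\to\eta^*\in\Delta^\circ$. By Lemma 3(iii) and Fact 2, the normalized measures $\theta^{u+\alpha z}\eta^z\Pi$ concentrate at $(\eta^*,\eta^*)$. So $p(u,v)\to\eta^*$, and $\Pi'$ is diagonal by Lemma 3(iv).

Suppose $\alpha<0$, and let $(\theta^*,\eta^*)$ be in the support of $\Pi$, with $\theta^*\in\Delta^\circ$. Let $u\ge1$ and $z$ both tend to infinity in direction $\eta^*$, with $U=o(|z|)$ and with $z_l=0$ whenever $\eta_l^*=0$. By (5), the posterior of $\theta$ concentrates at $\eta^*$. Since $\eta^z\le(z/|z|)^z$, it follows that

$$\limsup\frac1{|z|}\log\int\theta^{u+\alpha z}\eta^z\,d\Pi\le(1+\alpha)\sum_l\eta_l^*\log\eta_l^*.$$

Integrating over small neighbourhoods of $(\theta^*,\eta^*)$ bounds the same quantity below by $\sum_l\eta_l^*(\alpha\log\theta_l^*+\log\eta_l^*)$. As $\alpha<0$, we get $\sum_l\eta_l^*\log\theta_l^*\ge\sum_l\eta_l^*\log\eta_l^*$. By Gibbs' inequality, $\theta^*=\eta^*$. So $\Pi$ is diagonal.

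Relabelling the types if necessary, we may now assume that $\Pi$ is diagonal. Put $\beta=1+\alpha$. Then

$$p(u,v)=P(x),\qquad x=u+\beta(v-k),$$

where $P(x)$ is the mean of $\theta$ under the normalized measure $\theta^x\Pi$. We must have $\beta\ge0$. Otherwise take $v=k+Te_1$ and $u=1+\lceil-\beta T\rceil e_1$. Then $x$ stays bounded and $p_1$ stays away from 1, contrary to (5).

If $\beta=0$, all tables with $u,v\ge k$ are simple. If $\beta>0$, Fact 2 and Lemma 3(iv) show that $\Pi'$ is diagonal too. Then likewise

$$q(u,v)=Q(x'),\qquad x'=v+\beta'(u-k),\qquad\beta'\ge0.$$

Here $\beta\beta'\ne1$, since otherwise $p$ and $q$ would have the same limit in every positive direction, and the slice would not be free.

For $i\ne l$, put $\Phi_{il}(x)=P_i(x+\beta e_l)/P_i(x)$ and $\Psi_{il}(x')=Q_l(x'+\beta'e_i)/Q_l(x')$. By (6), any two such pairs of indices satisfy

$$\frac{\Phi_{il}(x)}{\Phi_{i'l'}(x)}=\frac{\Psi_{il}(x')}{\Psi_{i'l'}(x')}$$

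at all integer $u,v\ge k$. After clearing denominators, Fact 3 extends this to real $u,v>k$. Since $\beta\beta'\ne1$, the pair $(x,x')$ then ranges over an open set. So the left side is constant on an open set and, being analytic, for all $x>0$. By Fact 2 the constant is 1. Again all tables with $u,v\ge k$ are simple.

Lemma 2 now gives the stated alternatives. If each type ignored the other on this region, Lemma 1 would exclude order effects.

Assume finally eventual occurrence. The mixing measure $\mu$ of any run is then carried by $\Delta^\circ$. It is therefore determined by the normalization of $(\prod_i\theta_i^k)\mu$, and so by the predictions at counts that are all at least $k$. If the latter measure is Dirichlet, so is $\mu$, with positive parameters because it is finite.

The alternative that holds for $q$ thus extends to $u\ge k$, $v\ge0$, and all these tables are simple. Lemma 2 gives the alternatives for $p$ there, and the same argument extends them to $u\ge0$. Now every table is simple, and Lemma 2 applies on the whole slice. ■

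*Proof of Theorem 1.* The argument for (5) shows that, under Reichenbach's axiom, every point of $\Delta^\circ\times\Delta^\circ$ is a long-run value. So every slice is free. If one had an order effect, Lemma 6 would give formula (9) for one of its types on all large tables. Sampling the two types equally often, with different interior limiting frequencies, would then violate the axiom. Hence there are no order effects. ■

For Theorem 2 we must compare different slices.

**Lemma 7.** Let $r\notin\{j,m\}$. Let $\gamma_l^h$ be the functions of the slice obtained by adding one observation in cell $(h,r)$. Then $\gamma_l^h=\gamma_l$ for $l\notin\{0,h\}$, and $\gamma_0^h$ does not depend on $h$.

*Proof.* Apply (8) with $x=(i,j)$, $y=(l,m)$ and $z=(h,r)$, where $i,l\ne h$. By Lemma 1, the first factor on the right depends, at a given table, only on $i$, and the second only on $l$. So the added observation multiplies $C_{il}$ by a product $\phi_i\psi_l$. For distinct $i,l,h$, this gives

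$$\frac{\gamma_l^h(u_l,v_l)}{\gamma_l(u_l,v_l)}=\frac{\phi_l\psi_l}{\phi_i\psi_l}=\frac{\phi_l\psi_h}{\phi_i\psi_h}=\frac{\gamma_0^l(U,V)}{\gamma_0^i(U,V)}.$$

Any two values of $(u_l,v_l)$ occur with the same totals, so both ends are constant. The constant is 1, because all these functions tend to 1. ■

*Proof of Theorem 2.* By separation and Lemma 6, on any slice with an order effect we have

$$\gamma_l(a,b)=\frac{X}{X+\beta}\cdot\frac{Y+\beta'}{Y},\qquad X=\kappa_l+a+\beta b,\quad Y=\kappa_l'+\beta'a+b,\tag{20}$$

for $0\le l\le s$. If $p$ ignores $v$, we set $\beta=0$ and read the first factor as 1, and similarly for $q$. The numbers $\beta,\beta'$ are not both zero, and $\beta\beta'\ne1$ because the slice is free.

When both factors are present, they involve non-parallel linear forms and cannot cancel. A non-trivial first factor is less than 1, and a non-trivial second factor is greater than 1. Therefore each $\gamma_l$ is non-constant and determines $\beta$ and $\beta'$. If $\beta>0$, it also determines $\kappa_l$.

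By Lemma 7, an order effect on one slice for $j,m$ now implies an order effect on each neighbouring slice, and hence on all of them, with the same $\beta,\beta'$. Say that $j$ *listens* to $m$ if this happens with $\beta>0$.

In that case Lemma 7 also shows that $\kappa_l$, for $l\ge1$, depends on the remaining columns only through row $l$. Adding an observation $(h,r)$ therefore changes $\kappa_0=\sum_l\kappa_l$ by an amount that depends only on $r$ and row $h$. This amount is the same for every $h$, so it is a constant $\beta_{jr}$. Thus $j$ is linear. The signs in (4) follow because the numerators are positive on every table.

Let $\mathcal L$ consist of the types that listen to some type, together with any types whose predictions are identical to those of a listener. All members of $\mathcal L$ are linear. Let the core consist of the remaining types. There is no order effect between core types, since one of them would then be a listener.

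It remains to show that a core type $j$ ignores each $m\in\mathcal L$. If their slices have order effects, this holds because $j$ does not listen to $m$. Otherwise none of their slices has an order effect. Every table is simple, since $m$ is linear. By Lemma 2, formula (20) again holds on each slice, now with $\beta'=\beta_{mj}$ and $\gamma_l\equiv1$.

If $\beta_{mj}=0$, this forces $\beta=0$, as required. If $\beta_{mj}>0$, it forces $\beta>0$ and $\beta'X=\beta Y$, so that $\beta=\beta'=1$ and $\kappa_l=\kappa_l'$. Then $j$ and $m$ have identical predictions on every slice, contrary to $j\notin\mathcal L$.

The core predictions thus form a rule on the core columns without order effects. De Finetti's theorem gives (2).

Conversely, a rule of the stated form satisfies (3b). Between two core types there is no order effect, and for every other pair of types each table is simple. In both cases the off-diagonal $C_{il}$ coincide, which gives (3a).

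Linear types satisfy agreement and eventual occurrence. So do core types whose prior has a density bounded above and away from zero, since their posterior is within a constant factor of a product of Dirichlet distributions. Finally, on a slice with an order effect, the long-run values are the normalizations of $(x+\beta y,\ \beta'x+y)$ for positive $x,y$, where the coefficient belonging to a core type is zero. They have non-empty interior when $\beta\beta'\ne1$. ■
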